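# The Sharp Number of Iterations of Orthogonal Least Squares under a One-Sided Restricted Isometry Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations orthogonal least squares (OLS) needs to recover a $K$-sparse signal $\mathbf x$ from $\mathbf y=\mathbf{\Phi x}+\mathbf v$. We assume only that $\mathbf\Phi$ has unit columns and satisfies the lower half of the restricted isometry property (RIP) with a constant $\delta\in(0,1)$. We prove that the residual norm is at most $\|\mathbf v\|_2$ after
$$\left\lfloor \frac{2K}{1-\sqrt\delta}\right\rfloor$$
iterations. We also prove that, for every $\delta\in(0,1)$, the factor $2/(1-\sqrt\delta)$ cannot be lowered under this hypothesis, even without noise. Both results hold for orthogonal matching pursuit as well. Compared with the theorem of Li, Zhang, Wen and Li (2023), the hypothesis is weaker, the iteration factor is smaller for every $\delta$, and the noise amplification factor is reduced to its optimal value $1$.

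*Mathematics subject classification:* 94A12, 65F22, 41A46.

*Key words:* Sparse signal recovery, Orthogonal least squares, Restricted isometry property, Sharp iteration bound.

## 1. Introduction

A basic problem of compressed sensing [1, 2] is to estimate a vector $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|_0\le K$ from
$$\mathbf y=\mathbf{\Phi x}+\mathbf v, \tag{1.1}$$
where $\mathbf\Phi\in\mathbb R^{m\times n}$ is known and $\mathbf v$ is an arbitrary error. Throughout, the columns $\mathbf\Phi_i$ have unit $\ell_2$-norm. Orthogonal least squares (OLS) [3], also called forward regression, builds a support one index at a time, always taking the index that gives the best least squares fit.

Let $\Omega=\{1,\dots,n\}$ and $T=\operatorname{supp}(\mathbf x)$. For $S\subseteq\Omega$, let $\mathbf P_S$ be the orthogonal projection onto the span of $\{\mathbf\Phi_i:i\in S\}$, and let $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$. A prime denotes transposition.

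> **Algorithm 1.1. OLS**
>
> Start with $S^0=\emptyset$, $\mathbf x^0=\mathbf 0$ and $\mathbf r^0=\mathbf y$. For $k=1,2,\dots$:
> 1. Take $s^k\in\arg\min_{i\in\Omega}\|\mathbf P^\perp_{S^{k-1}\cup\{i\}}\mathbf y\|_2$ and set $S^k=S^{k-1}\cup\{s^k\}$.
> 2. Let $\mathbf x^k$ minimize $\|\mathbf y-\mathbf{\Phi u}\|_2$ subject to $\operatorname{supp}(\mathbf u)\subseteq S^k$.
> 3. Set $\mathbf r^k=\mathbf y-\mathbf{\Phi x}^k=\mathbf P_{S^k}^\perp\mathbf y$.

Orthogonal matching pursuit (OMP) [4] differs only in that $s^k$ maximizes $|\langle\mathbf\Phi_i,\mathbf r^{k-1}\rangle|$. Ties may be broken arbitrarily in both algorithms.

**Definition 1.1.** *The restricted isometry constant $\delta_s$ of $\mathbf\Phi$* [1] *is the least $\delta\ge0$ for which*
$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf{\Phi u}\|_2^2\le(1+\delta)\|\mathbf u\|_2^2\quad\text{whenever }\|\mathbf u\|_0\le s. \tag{1.2}$$
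*The lower constant $\delta_s^-$ is the least $\delta\ge0$ for which the left inequality holds.*

Thus $\delta_s^-\le\delta_s$, and the gap can be large. For example, if all pairs of columns have the same inner product $\delta\in(0,1)$, then $\delta_s^-=\delta$ and $\delta_s=(s-1)\delta$ for $2\le s\le n$.

Uniform recovery by OLS in exactly $K$ iterations requires a bound on $\delta_{K+1}$ of order $K^{-1/2}$ [5, 6]. A bound independent of $K$ suffices when more iterations are allowed. Zhang [7] proved this for OMP with $30K$ iterations under $\delta_{31K}<1/3$; see also [8]. Foucart [9] bounded the residual of OLS after $6K$ iterations under $\delta_{10K}\le1/6$. Wang and Shim [10] reduced the count for noiseless OMP to $\lceil2.8K\rceil$ when the isometry constant is very small. For random signals, Livshitz and Temlyakov [11] obtained $(1+\epsilon)K$ iterations of OMP with high probability.

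The work closest to this paper is that of Li, Zhang, Wen and Li [12]. Put $\theta^k=|T\setminus S^k|$. Their Theorem 2.1 states that OLS satisfies $\|\mathbf r^{k+\lceil\lambda\theta^k\rceil}\|_2\le\xi_k\|\mathbf v\|_2$ if
$$\lambda>-\frac{4}{(1-\delta^2)(1-\delta)}\log\left(\frac12-\sqrt{\frac{\delta}{2(1+\delta)}}\right),\qquad \delta=\delta_{k+K+\lfloor\lambda\theta^k\rfloor}. \tag{1.3}$$
Here $\xi_k>1$, and $\xi_k$ tends to infinity as $\lambda$ approaches the right side of (1.3).

Other analyses use only a lower bound $1-\delta$ on the sparse eigenvalues. The arguments of [13–15] give $O\big(\frac K{1-\delta}\log\frac1\epsilon\big)$ iterations for relative accuracy $\epsilon$. Kozbur [16] bounded the number of wrong selections by $O(K/(1-\delta)^5)$ when OLS is stopped at a threshold that dominates the noise. In terms of a restricted condition number, Somani et al. [17] gave upper and lower bounds for OMP that match up to logarithmic factors. Axiotis and Sviridenko [18] obtained linear dependence on that number for a different algorithm, which regularizes the objective and removes indices.

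These results do not identify the exact constant in the number of iterations. We determine it for every value of the lower isometry constant.

Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. Auxiliary proofs are given in the appendices.

## 2. Sparse Recovery with OLS

The upper bound uses only the following standard property of the selection rule (see, e.g., [9, 10]).

**Lemma 2.1.** *For OLS and for OMP, $\|\mathbf r^k\|_2^2-\|\mathbf r^{k+1}\|_2^2\ge\|\mathbf\Phi'\mathbf r^k\|_\infty^2$.*

*Proof.* Let $i$ maximize $|\langle\mathbf\Phi_i,\mathbf r^k\rangle|$, with $i=s^{k+1}$ in the case of OMP. Then
$$\|\mathbf r^{k+1}\|_2^2\le\|\mathbf P^\perp_{S^k\cup\{i\}}\mathbf y\|_2^2\le\|\mathbf r^k-\langle\mathbf\Phi_i,\mathbf r^k\rangle\mathbf\Phi_i\|_2^2=\|\mathbf r^k\|_2^2-\langle\mathbf\Phi_i,\mathbf r^k\rangle^2.\qquad\square$$

For $\delta\in(0,1)$, let
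$$\lambda_\delta=\frac{2}{1-\sqrt\delta}. \tag{2.1}$$

**Theorem 2.1.** *Let $\delta\in(0,1)$, $k\ge0$ and $\theta^k=|T\setminus S^k|$. If $\delta^-_{k+\theta^k+\lfloor\lambda_\delta\theta^k\rfloor}\le\delta$, then OLS satisfies*
$$\|\mathbf r^{k+\lfloor\lambda_\delta\theta^k\rfloor}\|_2\le\|\mathbf v\|_2. \tag{2.2}$$
*The same holds for OMP.*

*Proof.* See Section 3. $\square$

Taking $k=0$ and solving (2.1) for $\delta$ gives the following form.

**Corollary 2.1.** *If $\lambda>2$ and*
$$\delta^-_{\lfloor(\lambda+1)K\rfloor}\le\left(1-\frac2\lambda\right)^2, \tag{2.3}$$
*then, for every $\mathbf y\in\mathbb R^m$,*
$$\|\mathbf r^{\lfloor\lambda K\rfloor}\|_2\le\min_{\|\mathbf u\|_0\le K}\|\mathbf y-\mathbf{\Phi u}\|_2 .$$

The factor $1$ on the right of (2.2) is optimal, as one sees by taking $\mathbf v$ orthogonal to all columns. The next theorem shows that $\lambda_\delta$ is optimal too.

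**Theorem 2.2.** *Let $\delta\in(0,1)$ and $0<\lambda<\lambda_\delta$. There are positive constants $K_0$, $B$ and $c_0$, depending only on $\delta$ and $\lambda$, with the following property. For every $K\ge K_0$, there are a matrix $\mathbf\Phi$ with unit columns and a nonzero $K$-sparse vector $\mathbf x$ such that*
$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf{\Phi u}\|_2^2\le B\|\mathbf u\|_2^2\quad\text{for all }\mathbf u, \tag{2.4}$$
*and OLS applied to $\mathbf y=\mathbf{\Phi x}$ satisfies*
$$\|\mathbf r^{\lceil\lambda K\rceil}\|_2\ge c_0\|\mathbf y\|_2,$$
*however ties are broken. The same holds for OMP.*

*Proof.* See Section 4. $\square$

**Corollary 2.2.** *Let $N(K,\delta)$ be the least $N$ such that OLS gives $\|\mathbf r^N\|_2\le\|\mathbf v\|_2$ in every instance of* (1.1) *with $\delta^-_{K+N}\le\delta$. Then*
$$\lim_{K\to\infty}\frac{N(K,\delta)}K=\frac2{1-\sqrt\delta}\qquad\text{for every }\delta\in(0,1).$$
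*The limit is unchanged if only noiseless instances are considered, or if $\|\mathbf v\|_2$ is replaced by $\xi\|\mathbf v\|_2$ for any $\xi\ge1$.*

**Remark 2.1.** Since $\sqrt{2\delta/(1+\delta)}\ge\sqrt\delta$ and $-\log(1-t)\ge t$, the right side of (1.3) is at least
$$\frac{4(\log2+\sqrt\delta)}{1-\delta}\ge(2\log2)\,\lambda_\delta>1.38\,\lambda_\delta .$$
Hence Theorem 2.1 implies [12, Theorem 2.1] and improves it for every $\delta$. The same comparison applies to the bound in [10, Theorem 2]. Some values are listed below.

| Iterations | Earlier condition | Condition (2.3) |
|---|---|---|
| $2.5K$ | not covered by (1.3) | $\delta^-_{\lfloor3.5K\rfloor}\le1/25$ |
| $2.8K$ | $\delta_{\lceil3.8K\rceil}\le2\cdot10^{-5}$ (OMP, [10]) | $\delta^-_{\lfloor3.8K\rfloor}\le4/49$ |
| $3K$ | $\delta_{4K}\le0.001$ (OLS, [12]) | $\delta^-_{4K}\le1/9$ |
| $6K$ | $\delta_{10K}\le1/6$ (OLS, [9]) | $\delta^-_{7K}\le4/9$ |
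| $30K$ | $\delta_{31K}\le1/2$ (OMP, [10]) | $\delta^-_{31K}\le196/225$ |

At $3K$ iterations, the factor $\xi_0$ of [12] exceeds $1000$, while the factor in (2.2) is $1$.

**Remark 2.2.** The matrices built for Theorem 2.2 are square. For underdetermined examples, use $\operatorname{diag}(\mathbf\Phi,\mathbf\Psi)$, where $\mathbf\Psi$ is any wide matrix with unit columns satisfying the required lower isometry bound, and pad $\mathbf x$ with zeros. No column of the second block is selected while the residual is nonzero.

**Remark 2.3.** Optimality refers to the one-sided hypothesis of Theorem 2.1. The constant $B$ in (2.4) is independent of $K$ but may exceed $1+\delta$. Theorem 2.1 applies to the smaller class defined by the two-sided condition (1.2), but we do not claim that $\lambda_\delta$ is optimal for that class.

The residual bound also controls the recovery error.

**Theorem 2.3.** *Let $\delta\in(0,1)$ and $N=\lfloor\lambda_\delta K\rfloor$. If $\delta^-_{K+N}\le\delta$, then*
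$$\|\mathbf x^N-\mathbf x\|_2\le\frac{2\|\mathbf P_{T\cup S^N}\mathbf v\|_2}{\sqrt{1-\delta}}\le\frac{2\|\mathbf v\|_2}{\sqrt{1-\delta}}.$$
*In particular, $\mathbf x^N=\mathbf x$ when $\mathbf v=\mathbf 0$.*

*Proof.* See Appendix A. $\square$

## 3. Proof of Theorem 2.1

The proofs in [7, 9, 10, 12] split the support into dyadic groups and use induction. We instead construct one test vector from the whole run of the algorithm. The selection rule forces a weighted $\ell_1$-norm of this vector to be large, while the lower isometry bound limits its size. The summations by parts are in the spirit of the classical proof of Hardy's inequality.

*Proof.* Write $\theta=\theta^k$, $\sigma=\sqrt\delta$ and $N=\lfloor\lambda_\delta\theta\rfloor$. If $\theta=0$, then $T\subseteq S^k$ and (2.2) is immediate. Let $\theta\ge1$, and suppose for a contradiction that
$$\|\mathbf r^{k+N}\|_2>\|\mathbf v\|_2. \tag{3.1}$$

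**Step 1: Triangular coordinates.** Each of the iterations $k+1,\dots,k+N$ strictly decreases the residual norm. Otherwise, by Lemma 2.1, some $\mathbf r^j$ with $j<k+N$ would be orthogonal to all columns. Then $\|\mathbf r^j\|_2\le\|\mathbf y-\mathbf{\Phi x}\|_2$, contrary to (3.1). Thus $s^{k+1},\dots,s^{k+N}$ are distinct and lie outside $S^k$. Also, (3.1) implies $T\not\subseteq S^{k+N}$.

List $(S^{k+N}\cup T)\setminus S^k$ as $i_1,\dots,i_D$, with $i_t=s^{k+t}$ for $t\le N$. Then $N<D\le N+\theta$. Put
$$\mathbf A=\mathbf P_{S^k}^\perp[\mathbf\Phi_{i_1},\dots,\mathbf\Phi_{i_D}].$$
For $\mathbf u\in\mathbb R^D$, we have $\mathbf{Au}=\mathbf\Phi\tilde{\mathbf u}$ for some $\tilde{\mathbf u}$ supported on $S^{k+N}\cup T$ with $\tilde u_{i_j}=u_j$. Hence $\|\mathbf{Au}\|_2^2\ge(1-\delta)\|\mathbf u\|_2^2$.

Write $\mathbf A=\mathbf{QR}$, where $\mathbf Q$ has orthonormal columns and $\mathbf R$ is invertible and upper triangular. Define
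$$\mathbf z=(x_{i_1},\dots,x_{i_D})',\qquad\mathbf w=\mathbf{Rz},\qquad\mathbf g=\mathbf Q'\mathbf r^k,\qquad\mathbf r^\perp=\mathbf r^k-\mathbf{Qg}.$$
Note that $\|\mathbf z\|_0=\theta$. Let $\mathbf u_{\ge t}$ denote $\mathbf u$ with its first $t-1$ entries set to zero. Then
$$\mathbf r^{k+t-1}=\mathbf Q\mathbf g_{\ge t}+\mathbf r^\perp,\qquad1\le t\le N+1. \tag{3.2}$$
For $t\le N$, the number $g_t^2$ is the decrease of the squared residual norm in iteration $k+t$. We choose the signs of the columns of $\mathbf Q$ so that $g_t>0$ for $t\le N$.

The entries of $\mathbf R'\mathbf g_{\ge t}=\mathbf A'\mathbf r^{k+t-1}$ are $\langle\mathbf\Phi_{i_j},\mathbf r^{k+t-1}\rangle$. By Lemma 2.1, they have magnitude at most $g_t$ when $t\le N$. They vanish for $j<t$. Therefore, for all $\mathbf u\in\mathbb R^D$,
$$\langle\mathbf g_{\ge t},\mathbf{Ru}\rangle\le g_t\|\mathbf u_{\ge t}\|_1,\qquad1\le t\le N. \tag{3.3}$$
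Since $\mathbf R^{-1}$ is upper triangular, $\mathbf u_{\ge t}=(\mathbf R^{-1}(\mathbf{Ru})_{\ge t})_{\ge t}$. As $\|\mathbf R^{-1}\|_2^2\le(1-\delta)^{-1}$, this gives
$$(1-\delta)\|\mathbf u_{\ge t}\|_2^2\le\|(\mathbf{Ru})_{\ge t}\|_2^2\qquad\text{for all }\mathbf u\text{ and }t. \tag{3.4}$$

Finally, $\mathbf P_{S^k}^\perp\mathbf v=\mathbf Q(\mathbf g-\mathbf w)+\mathbf r^\perp$. So (3.1) and (3.2) give $\|\mathbf g-\mathbf w\|_2^2<\|\mathbf g_{\ge N+1}\|_2^2$. Drop the first $t-1$ coordinates on the left and expand the square. With $G_t=\sum_{j=t}^Ng_j^2$, we obtain
$$\|\mathbf w_{\ge t}\|_2^2+G_t<2\langle\mathbf g_{\ge t},\mathbf w\rangle,\qquad1\le t\le N+1. \tag{3.5}$$

**Step 2: Weights and the test vector.** For $1\le t\le N+1$, let
$$\psi_t=2\langle\mathbf g_{\ge t},\mathbf w\rangle-(1-\sigma)G_t .$$
By (3.5),
$$\psi_t>\|\mathbf w_{\ge t}\|_2^2+\sigma G_t\ge0. \tag{3.6}$$
Set $\mu_0=0$. For $1\le t\le N$, let $\mu_t$ be the unique positive solution of
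$$(\mu_t^2-\mu_{t-1}^2)\psi_t=2\sigma\mu_tg_t. \tag{3.7}$$
Then $b_t=\mu_{t-1}/\mu_t$ lies in $[0,1)$, and $b_1=0$. Define
$$d_t=1+\frac{(1-\sigma)g_t}{\mu_t\psi_t}=1+\frac{1-\sigma}{2\sigma}(1-b_t^2), \tag{3.8}$$
where the two expressions agree by (3.7). For $0\le t\le N$, put
$$\omega_t=\prod_{j=t+1}^Nd_j,\qquad\nu_t=\frac{\mu_t}{\omega_t}.$$
Then $\omega_N=1$ and $0=\nu_0<\nu_1<\dots<\nu_N=\mu_N$. For $N<t\le D$, set $\mu_t=\nu_t=\mu_N$.

The test vector is $\mathbf u=\mathbf R^{-1}\mathbf h$, where
$$h_t=\begin{cases}\omega_t\big(2w_t+(1-\sigma)(\mu_t^{-1}-g_t)\big),&t\le N,\\ 2w_t,&t>N.\end{cases} \tag{3.9}$$

**Step 3: A lower bound.** For $t\le N$, we have $\psi_t-\psi_{t+1}=2g_tw_t-(1-\sigma)g_t^2$. Hence, by (3.8),
$$g_th_t=\omega_t\left(\psi_t-\psi_{t+1}+\frac{(1-\sigma)g_t}{\mu_t}\right)=\omega_{t-1}\psi_t-\omega_t\psi_{t+1}.$$
Also $\langle\mathbf g_{\ge N+1},\mathbf h\rangle=\omega_N\psi_{N+1}$. Summing gives $\langle\mathbf g_{\ge t},\mathbf h\rangle=\omega_{t-1}\psi_t$. Consequently,
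$$\begin{aligned}
\sum_{i=1}^D\nu_i|u_i|&=\sum_{t=1}^N(\nu_t-\nu_{t-1})\|\mathbf u_{\ge t}\|_1
\overset{(a)}{\ge}\sum_{t=1}^N(d_t\mu_t-\mu_{t-1})\frac{\psi_t}{g_t}\\
&\overset{(b)}{=}\sum_{t=1}^N\left(\frac{2\sigma}{1+b_t}+1-\sigma\right)\overset{(c)}{\ge}N+\sigma,
\end{aligned} \tag{3.10}$$
where (a) uses (3.3), (b) uses (3.7) and (3.8), and (c) uses $b_1=0$ and $b_t<1$.

**Step 4: An upper bound.** Let $c=(1-\sigma)^2/\sigma$, and consider the quadratic forms
$$H_t(\alpha,\beta)=(\nu_t\alpha-2\mu_t\beta)^2+c\mu_t^2\beta^2,\qquad0\le t\le D. \tag{3.11}$$
We have $H_0=0$ and $H_t=H_N$ for $t>N$.

By Lemma B.1, $H_t-H_{t-1}$ is positive semidefinite for $1\le t\le N$. It is therefore a sum of squares of linear forms. Applying (3.4) to the corresponding linear combinations of $\mathbf u$ and $\mathbf z$ gives
$$(1-\delta)\sum_{i=t}^D(H_t-H_{t-1})(u_i,z_i)\le\sum_{i=t}^D(H_t-H_{t-1})(h_i,w_i).$$
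Sum over $t=1,\dots,N$ and use (3.9):
$$(1-\delta)\sum_{i=1}^DH_i(u_i,z_i)\le\sum_{i=1}^DH_i(h_i,w_i)=(1-\sigma)^2\sum_{t=1}^N(1-\mu_tg_t)^2+c\sum_{i=1}^D\mu_i^2w_i^2. \tag{3.12}$$
By (3.6) and (3.7), the last sum satisfies
$$\begin{aligned}
\sum_{i=1}^D\mu_i^2w_i^2&=\sum_{t=1}^N(\mu_t^2-\mu_{t-1}^2)\|\mathbf w_{\ge t}\|_2^2\\
&\le\sum_{t=1}^N(\mu_t^2-\mu_{t-1}^2)(\psi_t-\sigma G_t)=\sigma\sum_{t=1}^N(2\mu_tg_t-\mu_t^2g_t^2).
\end{aligned}$$
Substitute this into (3.12). Since $c\sigma=(1-\sigma)^2$, all terms containing $\mu_tg_t$ cancel, and
$$(1-\delta)\sum_{i=1}^DH_i(u_i,z_i)\le(1-\sigma)^2N. \tag{3.13}$$

**Step 5: Comparison.** The vector $\mathbf h-2\mathbf w$ vanishes beyond coordinate $N$. By triangularity, so does $\mathbf u-2\mathbf z$. Thus $\nu_iu_i-2\mu_iz_i=0$ for $i>N$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_{i=1}^D\nu_i|u_i|\le\sum_{i=1}^N|\nu_iu_i-2\mu_iz_i|+2\sum_{i:\,z_i\ne0}\mu_i|z_i|\le\left(N+\frac{4\theta}c\right)^{1/2}\left(\sum_{i=1}^DH_i(u_i,z_i)\right)^{1/2}.$$
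Combining this with (3.10) and (3.13), we find
$$(1-\sigma^2)(N+\sigma)^2\le(1-\sigma)^2N^2+4\sigma\theta N.$$
Use $(N+\sigma)^2>N(N+2\sigma)$, divide by $N$, and rearrange:
$$N<\frac{2\theta}{1-\sigma}-(1+\sigma)<\lambda_\delta\theta-1.$$
This contradicts $N=\lfloor\lambda_\delta\theta\rfloor$. $\square$

## 4. Proof of Theorem 2.2

We construct a block triangular matrix whose column blocks are exhausted by the algorithm in their natural order. Each block has $q$ columns, but only $p$ of them belong to the support. The conditioning estimate is modeled on spectral factorization in linear systems theory.

*Proof.* Since residual norms do not increase, we may assume $\lambda\ge2$.

**Step 1: Parameters.** At $\kappa=1/(1-\delta)$, we have $1+(\sqrt{\kappa-1}+\sqrt\kappa)^2=\lambda_\delta$. We can therefore fix $\kappa\in(1,1/(1-\delta))$ and positive integers $p<q$ with
$$\lambda<\frac qp<1+(a+b)^2,\qquad a=\sqrt{\kappa-1},\quad b=\sqrt\kappa .$$
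Next fix $\eta>0$ and $\varepsilon\in(0,1/2]$ such that
$$\frac{\eta}{1+\eta}(a+b)=\sqrt{\frac qp-1},\qquad\left(\frac{1-\varepsilon}{1+\varepsilon}\right)^2>\kappa(1-\delta). \tag{4.1}$$
Two positive integers $\ell$ and $M$ will be chosen later, in that order. Constants denoted by $C$ or $C_1$ depend only on the parameters already fixed. Constants denoted by $C_\ell$ may also depend on $\ell$, but not on $M$.

**Step 2: The matrix.** Let $L=\ell M$ and $\tau_j=(L-j)/M$ for $1\le j\le L$. We write $[\,\cdot\,]$ for the indicator of a statement and $\mathbf 1$ for an all-ones vector. Define $L\times L$ matrices $\mathbf J$ and $\mathbf Z$ by
$$J_{li}=\frac{[i>l]}M,\qquad Z_{li}=[i=l+1].$$
Let $\boldsymbol\chi\in\mathbb R^q$ be the indicator vector of the first $p$ coordinates, and let $\mathbf e=\mathbf 1/\sqrt q$. There is a unit vector $\mathbf f\perp\mathbf e$ with
$$\boldsymbol\chi=\frac p{\sqrt q}\left(\mathbf e+\sqrt{q/p-1}\;\mathbf f\right).$$
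View $\mathbb R^{Lq}$ as $L$ blocks of length $q$, and set
$$\mathbf R=\mathbf I+(\mathbf J-\varepsilon\mathbf Z-\varepsilon\mathbf{ZJ})\otimes\mathbf{ee}'+\eta\mathbf J\otimes\mathbf{ff}'-\eta(a\mathbf J+b\mathbf J^2)\otimes\mathbf{fe}'. \tag{4.2}$$
Every vector decomposes as $\mathbf u=\boldsymbol\alpha\otimes\mathbf e+\boldsymbol\beta\otimes\mathbf f+\mathbf u_0$, where the blocks of $\mathbf u_0$ are orthogonal to $\mathbf e$ and $\mathbf f$. In these terms,
$$\mathbf{Ru}=\big((\mathbf I-\varepsilon\mathbf Z)(\mathbf I+\mathbf J)\boldsymbol\alpha\big)\otimes\mathbf e+\big(\boldsymbol\beta+\eta\mathbf J(\boldsymbol\beta-a\boldsymbol\alpha-b\mathbf J\boldsymbol\alpha)\big)\otimes\mathbf f+\mathbf u_0. \tag{4.3}$$

The matrix $\mathbf R$ is block upper triangular with identity diagonal blocks. For $l<i$, its $(l,i)$ block is
$$\mathbf R_{li}=\pi_{li}\mathbf{ee}'+\frac\eta M\mathbf{ff}'-\eta\left(\frac aM+\frac{b(i-l-1)}{M^2}\right)\mathbf{fe}',$$
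where
$$\pi_{li}=\frac{1-\varepsilon}M-\varepsilon\left(1-\frac1M\right)[i=l+1].$$
In particular,
$$\mathbf 1'\mathbf R_{li}=\pi_{li}\mathbf 1',\qquad\left\|\mathbf R_{li}+\frac\varepsilon q[i=l+1]\mathbf{11}'\right\|_{\max}\le\frac{C(1+\tau_l)}M, \tag{4.4}$$
where $\|\cdot\|_{\max}$ is the largest magnitude of an entry.

Let $\mathbf W$ be the diagonal matrix of column norms of $\mathbf R$, and put $\mathbf\Phi=\mathbf{RW}^{-1}$. By Lemma C.1, for fixed $\ell$ and large $M$, these norms lie in $[1,1+\varepsilon/(2q)]$ and (2.4) holds with $B=C_\ell$.

**Step 3: The signal.** Let $\xi_j=(1+1/M)^{L-j}$ and $\mathbf x=\mathbf W(\boldsymbol\xi\otimes\boldsymbol\chi)$. Then $\|\mathbf x\|_0=p\ell M$ and $\mathbf y=\mathbf R(\boldsymbol\xi\otimes\boldsymbol\chi)$. Summing a geometric series gives
$$\mathbf J\boldsymbol\xi=\boldsymbol\xi-\mathbf 1,\qquad\mathbf J^2\boldsymbol\xi=\boldsymbol\xi-\mathbf 1-\boldsymbol\tau .$$
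By (4.3), the $\mathbf e$-component of $\mathbf y$ is $\frac p{\sqrt q}(\mathbf I-\varepsilon\mathbf Z)(2\boldsymbol\xi-\mathbf 1)$. Its $\mathbf f$-component is
$$\frac p{\sqrt q}\left(\sqrt{q/p-1}\,\big((1+\eta)\boldsymbol\xi-\eta\mathbf 1\big)-\eta(a+b)(\boldsymbol\xi-\mathbf 1)+\eta b\boldsymbol\tau\right),$$
in which the terms containing $\boldsymbol\xi$ cancel by (4.1). Hence the $j$-th block of $\mathbf y$ satisfies
$$\|\mathbf y_j-\gamma_j\mathbf 1\|_\infty\le C(1+\tau_j),\qquad\gamma_j=\frac{2p}q\left(1-\frac{\varepsilon M}{M+1}\right)\xi_j. \tag{4.5}$$
This includes $j=L$, because $\xi_L=1$. We also have
$$\gamma_{j-1}-\gamma_j=\frac{\gamma_j}M,\qquad\frac pq\,2^{\tau_j}\le\gamma_j\le2\cdot3^\ell. \tag{4.6}$$

**Step 4: The order of selection.** Suppose that the selected set $S$ consists of blocks $1,\dots,j-1$ and a proper, possibly empty, subset of block $j$. Since the diagonal blocks of $\mathbf R$ are identities, the selected columns span the coordinate subspace indexed by $S$. The residual $\mathbf r$ is therefore $\mathbf y$ with the coordinates in $S$ set to zero.

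Let $\mathbf R_\iota$ denote a column of $\mathbf R$. Over $\iota\notin S$, OLS and OMP respectively maximize the scores
$$\frac{|\langle\mathbf R_\iota,\mathbf r\rangle|}{\|\mathbf P_S^\perp\mathbf R_\iota\|_2}\qquad\text{and}\qquad\frac{|\langle\mathbf R_\iota,\mathbf r\rangle|}{\|\mathbf R_\iota\|_2}.$$
Indeed, the square of the first score is the decrease of $\|\mathbf r\|_2^2$ obtained by adding $\iota$. Both denominators lie in $[1,1+\varepsilon/(2q)]$, since the diagonal entry $1$ of $\mathbf R_\iota$ survives the projection.

If $\iota\notin S$ is in block $j$, then $\langle\mathbf R_\iota,\mathbf r\rangle=y_\iota$. By (4.5) and Lemma D.1, there is a constant $C_1$ such that
$$\begin{aligned}
\langle\mathbf R_\iota,\mathbf r\rangle&\ge\gamma_j-C_1(1+\tau_j)^3&&\text{for unselected }\iota\text{ in block }j,\\
|\langle\mathbf R_\iota,\mathbf r\rangle|&\le\left(1-\frac\varepsilon q+\frac{C_\ell}M\right)\gamma_j+C_1(1+\tau_j)^3&&\text{for }\iota\text{ in a later block}.
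\end{aligned} \tag{4.7}$$
Choose an integer $\tau_*\ge1$ such that
$$C_1(1+\tau)^3\le\frac\varepsilon{8q}\cdot\frac pq\,2^\tau\qquad\text{for all }\tau\ge\tau_*.$$
This choice is independent of $\ell$ and $M$. Now fix $\ell$ so large that
$$\frac qp\left(1-\frac{\tau_*+1}\ell\right)>\lambda. \tag{4.8}$$
Take $M$ large enough that Lemma C.1 applies and that $C_\ell/M\le\varepsilon/(8q)$ in (4.7).

If $\tau_j\ge\tau_*$, every unselected index in block $j$ has score at least
$$\frac{1-\varepsilon/(8q)}{1+\varepsilon/(2q)}\,\gamma_j\ge\left(1-\frac{5\varepsilon}{8q}\right)\gamma_j .$$
Every index in a later block has score at most $\big(1-\frac{6\varepsilon}{8q}\big)\gamma_j$. So the next index comes from block $j$. By induction, both algorithms exhaust blocks $1,\dots,(\ell-\tau_*)M$ in order.

**Step 5: Counting.** Given a large $K$, take $M=\lfloor K/(p\ell)\rfloor$, so that $\mathbf x$ is $K$-sparse. By (4.8), the number $N=q(\ell-\tau_*-1)M$ is at least $\lceil\lambda K\rceil$ for all large $K$.

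After $N$ iterations, the $M$ blocks with $\tau_*\le\tau_j<\tau_*+1$ are untouched. The entries of $\mathbf y$ in these blocks are at least $\gamma_j/2\ge p/(2q)$. Hence
$$\|\mathbf r^{\lceil\lambda K\rceil}\|_2^2\ge\|\mathbf r^N\|_2^2\ge\frac{p^2M}{4q}.$$
On the other hand, $\|\mathbf y\|_2^2\le C_\ell M$ by (4.5) and (4.6). Since $\ell$ depends only on $\delta$ and $\lambda$, the theorem follows. $\square$

## 5. Conclusion

For matrices with unit columns and lower isometry constant at most $\delta$, the worst-case number of iterations of OLS, and of OMP, is $\big(2/(1-\sqrt\delta)+o(1)\big)K$ for every $\delta\in(0,1)$. The upper bound holds for every $K$ and gives a residual no larger than the error of the best $K$-term approximation. In this class, reaching that error for arbitrary data therefore takes asymptotically no more iterations than exact recovery from noiseless data.

## Appendix A

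*Proof of Theorem 2.3.* Put $\mathbf d=\mathbf x^N-\mathbf x$, so that $\mathbf r^N=\mathbf v-\mathbf{\Phi d}$. By Corollary 2.1, $\|\mathbf v-\mathbf{\Phi d}\|_2^2\le\|\mathbf v\|_2^2$. Since $\mathbf d$ is supported on $T\cup S^N$, this gives
$$\|\mathbf{\Phi d}\|_2^2\le2\langle\mathbf v,\mathbf{\Phi d}\rangle\le2\|\mathbf P_{T\cup S^N}\mathbf v\|_2\|\mathbf{\Phi d}\|_2 .$$
The result follows from $\|\mathbf{\Phi d}\|_2\ge\sqrt{1-\delta}\,\|\mathbf d\|_2$. $\square$

## Appendix B

**Lemma B.1.** *For the forms in* (3.11), *$H_t-H_{t-1}$ is positive semidefinite for $1\le t\le N$.*

*Proof.* Write $b=b_t$, $d=d_t$, $X=\nu_t\alpha$ and $Y=\mu_t\beta$. We have $\nu_{t-1}/\nu_t=b/d$ and $4+c=(1+\sigma)^2/\sigma$. Therefore
$$(H_t-H_{t-1})(\alpha,\beta)=\left(1-\frac{b^2}{d^2}\right)X^2-4\left(1-\frac{b^2}d\right)XY+\frac{(1+\sigma)^2}\sigma(1-b^2)Y^2 .$$
The coefficients of $X^2$ and $Y^2$ are positive. After multiplication by $d^2$, the determinant condition reads
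$$(d^2-b^2)\frac{(1+\sigma)^2}\sigma(1-b^2)\ge4(d-b^2)^2. \tag{B.1}$$
By (3.8),
$$d-b^2=\frac{1+\sigma}{2\sigma}(1-b^2),\qquad d^2-b^2\ge2(d-1)+1-b^2=\frac{1-b^2}\sigma .$$
These two relations imply (B.1). $\square$

## Appendix C

**Lemma C.1.** *Fix $\ell$. For all sufficiently large $M$, the column norms of the matrix* (4.2) *lie in $[1,1+\varepsilon/(2q)]$, and $\mathbf\Phi=\mathbf{RW}^{-1}$ satisfies* (2.4) *with $B=C_\ell$.*

*Proof.* The part of a column in the diagonal block is a coordinate vector. By (4.4), the $q$ entries in the preceding block, if there is one, are within $C_\ell/M$ of $-\varepsilon/q$. The remaining entries number at most $q\ell M$ and have magnitude at most $C_\ell/M$. For large $M$, it follows that
$$1\le\|\mathbf R_\iota\|_2^2\le1+\frac{\varepsilon^2}q+\frac{C_\ell}M\le1+\frac\varepsilon q\le\left(1+\frac\varepsilon{2q}\right)^2 .$$
Since $\|\mathbf J\|_2\le\ell$ and $\|\mathbf Z\|_2\le1$, we also have $\|\mathbf\Phi\|_2\le\|\mathbf R\|_2\le C_\ell$.

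For the lower bound, note that $\mathbf J+\mathbf J'=(\mathbf{11}'-\mathbf I)/M$. Thus
$$2\langle\mathbf d,\mathbf{Jd}\rangle\ge-\|\mathbf d\|_2^2/M\qquad\text{for all }\mathbf d\in\mathbb R^L. \tag{C.1}$$
Decompose $\mathbf u$ as in (4.3), and put $\boldsymbol\zeta=a\boldsymbol\alpha+b\mathbf J\boldsymbol\alpha$ and $\mathbf d=\boldsymbol\beta-\boldsymbol\zeta$. Expanding the squares and using $1+a^2=b^2=\kappa$ gives
$$\begin{aligned}
\kappa\|(\mathbf I+\mathbf J)\boldsymbol\alpha\|_2^2&=\|\boldsymbol\alpha\|_2^2+\|\boldsymbol\zeta\|_2^2+2(\kappa-ab)\langle\boldsymbol\alpha,\mathbf J\boldsymbol\alpha\rangle,\\
\|\boldsymbol\beta+\eta\mathbf{Jd}\|_2^2&=\|\boldsymbol\beta\|_2^2-\|\boldsymbol\zeta\|_2^2+\|\boldsymbol\zeta+\eta\mathbf{Jd}\|_2^2+2\eta\langle\mathbf d,\mathbf{Jd}\rangle .
\end{aligned}$$
Add these identities. By (C.1), $\kappa\ge ab$ and $\|\mathbf d\|_2\le C_\ell\|\mathbf u\|_2$, we get
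$$\kappa\|(\mathbf I+\mathbf J)\boldsymbol\alpha\|_2^2+\|\boldsymbol\beta+\eta\mathbf{Jd}\|_2^2+\|\mathbf u_0\|_2^2\ge\left(1-\frac{C_\ell}M\right)\|\mathbf u\|_2^2 .$$
The smallest singular value of $\mathbf I-\varepsilon\mathbf Z$ is at least $1-\varepsilon$, and $\kappa>1$. So (4.3) yields
$$\|\mathbf{Ru}\|_2^2\ge\frac{(1-\varepsilon)^2}\kappa\left(1-\frac{C_\ell}M\right)\|\mathbf u\|_2^2 .$$
The diagonal entries of $\mathbf W$ are at most $1+\varepsilon$. By (4.1), for large $M$,
$$\|\mathbf{\Phi u}\|_2^2\ge\frac{(1-\varepsilon)^2}{\kappa(1+\varepsilon)^2}\left(1-\frac{C_\ell}M\right)\|\mathbf u\|_2^2\ge(1-\delta)\|\mathbf u\|_2^2.\qquad\square$$

## Appendix D

**Lemma D.1.** *Let $S$, $j$ and $\mathbf r$ be as in Step 4 of Section 4. If $\iota$ belongs to a block $i>j$, then*
$$|\langle\mathbf R_\iota,\mathbf r\rangle|\le\left(1-\frac\varepsilon q+\frac{C_\ell}M\right)\gamma_j+C(1+\tau_j)^3 .$$

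*Proof.* Write $\mathbf r=\bar{\mathbf r}+\tilde{\mathbf r}$, where $\bar{\mathbf r}$ vanishes on $S$ and equals $\gamma_l$ on the unselected coordinates of block $l$. By (4.5), $\tilde{\mathbf r}$ is supported in blocks $l\ge j$ and $\|\tilde{\mathbf r}\|_\infty\le C(1+\tau_j)$. By (4.4) and $(i-j)/M\le\tau_j$, the $\ell_1$-norm of $\mathbf R_\iota$ on these blocks is at most $C(1+\tau_j)^2$. Hence
$$|\langle\mathbf R_\iota,\tilde{\mathbf r}\rangle|\le C(1+\tau_j)^3 . \tag{D.1}$$

Let $\vartheta\in[1/q,1]$ be the fraction of block $j$ that is unselected. By (4.4), the contribution of block $j$ to $\langle\mathbf R_\iota,\bar{\mathbf r}\rangle$ is within $C_\ell\gamma_j/M$ of $-\varepsilon\vartheta\gamma_j[i=j+1]$. The later blocks contribute exactly
$$\gamma_i+\sum_{l=j+1}^{i-1}\pi_{li}\gamma_l .$$
If $i=j+1$, this equals $\gamma_j-\gamma_{j+1}/M$. If $i\ge j+2$, then by (4.6) it equals
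$$\gamma_i+(1-\varepsilon)(\gamma_j-\gamma_{i-1})-\varepsilon\left(1-\frac1M\right)\gamma_{i-1}=(1-\varepsilon)\gamma_j+\frac{\varepsilon\gamma_{i-1}-\gamma_i}M .$$
Thus $\langle\mathbf R_\iota,\bar{\mathbf r}\rangle$ is within $C_\ell\gamma_j/M$ of $(1-\varepsilon\vartheta)\gamma_j$ in the first case, and of $(1-\varepsilon)\gamma_j$ in the second. Both values lie between $0$ and $(1-\varepsilon/q)\gamma_j$. Together with (D.1), this proves the lemma. $\square$

## References

[1] E. Candès, T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory*, **51** (2005), 4203–4215.

[2] D. Donoho, Compressed sensing, *IEEE Trans. Inform. Theory*, **52** (2006), 1289–1306.

[3] S. Chen, S. Billings, W. Luo, Orthogonal least squares methods and their application to non-linear system identification, *Internat. J. Control*, **50** (1989), 1873–1896.

[4] Y. Pati, R. Rezaiifar, P. Krishnaprasad, Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition, *Proc. 27th Asilomar Conf. Signals, Systems and Computers*, 1993, 40–44.

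[5] J. Wen, J. Wang, Q. Zhang, Nearly optimal bounds for orthogonal least squares, *IEEE Trans. Signal Process.*, **65** (2017), 5347–5356.

[6] J. Kim, J. Wang, B. Shim, On the fundamental recovery limit of orthogonal least squares, arXiv:1910.10976.

[7] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inform. Theory*, **57** (2011), 6215–6221.

[8] A. Cohen, W. Dahmen, R. DeVore, Orthogonal matching pursuit under the restricted isometry property, *Constr. Approx.*, **45** (2017), 113–127.

[9] S. Foucart, Stability and robustness of weak orthogonal matching pursuits, in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[10] J. Wang, B. Shim, Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?, *IEEE Trans. Signal Process.*, **64** (2016), 4194–4202.

[11] E. Livshitz, V. Temlyakov, Sparse approximation and recovery by greedy algorithms, arXiv:1303.3595.

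[12] H. Li, J. Zhang, J. Wen, D. Li, Required number of iterations for sparse signal recovery via orthogonal least squares, *J. Comput. Math.*, **41** (2023), 1–17.

[13] B. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.*, **24** (1995), 227–234.

[14] A. Das, D. Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, arXiv:1102.3975.

[15] C. Boutsidis, E. Liberty, M. Sviridenko, Greedy minimization of weakly supermodular set functions, arXiv:1502.06528.

[16] D. Kozbur, Sharp convergence rates for forward regression in high-dimensional sparse linear models, arXiv:1702.01000.

[17] R. Somani, C. Gupta, P. Jain, P. Netrapalli, Support recovery for orthogonal matching pursuit: Upper and lower bounds, *Advances in Neural Information Processing Systems*, **31** (2018).

[18] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, arXiv:2006.14571.
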